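# A short proof of M-stationarity for the Karush–Kuhn–Tucker reformulation of the bilevel optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe and Zemkoho showed that a local solution of the classical KKT reformulation of a smooth optimistic bilevel program is M-stationary if the basic constraint qualification (CQ) holds. We prove this by minimizing one explicit function without constraints and taking its one-sided partial derivatives. The proof uses no normal cone, separation theorem or stability result, and it gives an explicit bound on the multipliers. The same computation yields their M-stationarity theorems under calmness assumptions, including those for the primal KKT reformulation. Two examples show that a transposition of index sets in the printed CQ, and the order of quantifiers in the printed definition of stationarity, have to be corrected.

**Keywords:** Bilevel optimization problem; KKT reformulation; Basic CQ; M-stationarity; Calmness

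## 1. Introduction

The subject of this paper is the optimistic bilevel program

$$\text{minimize } F(x,y)\quad\text{subject to}\quad x\in X,\ y\in S(x). \tag{1.1}$$

Here $X:=\{x\in\mathbb R^n \mid G(x)\le 0\}$, and $S(x)$ is the set of minimizers of $f(x,\cdot)$ on $K(x):=\{y\in\mathbb R^m\mid g(x,y)\le 0\}$. The maps $G$ and $g$ take values in $\mathbb R^k$ and $\mathbb R^p$. Throughout, $F$ and $G$ are $C^1$, while $f$ and $g$ are $C^2$. In statements about (1.1), the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are also convex for $x\in X$.

Following Dempe and Zemkoho [1], we distinguish two single-level problems. The *primal KKT reformulation*

$$\text{minimize } F(x,y)\quad\text{subject to}\quad G(x)\le0,\quad 0\in\nabla_yf(x,y)+N_{K(x)}(y), \tag{1.2}$$

where $N$ denotes the normal cone, has the same feasible set as (1.1). The *classical KKT reformulation* is

$$\text{minimize } F(x,y)\quad\text{subject to}\quad
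\begin{cases}G(x)\le0,\quad \mathcal L(x,y,u)=0,\\ u\ge0,\quad g(x,y)\le0,\quad u^\top g(x,y)=0,\end{cases} \tag{1.3}$$

with $\mathcal L(x,y,u):=\nabla_yf(x,y)+\nabla_yg(x,y)^\top u$. Its relation to (1.1) is analyzed in [2]. We write $\Lambda(\bar x,\bar y)$ for the set of $u$ that make $(\bar x,\bar y,u)$ feasible for (1.3). The lower level CQ is

$$\big[\nabla_yg(\bar x,\bar y)^\top\beta=0,\ \beta\ge0,\ \beta^\top g(\bar x,\bar y)=0\big]\Longrightarrow\beta=0. \tag{1.4}$$

Fix a feasible point $(\bar x,\bar y,\bar u)$ of (1.3) and put

$$\eta:=\{i\mid g_i(\bar x,\bar y)<0\},\qquad \mu:=\{i\mid \bar u_i=g_i(\bar x,\bar y)=0\},\qquad \nu:=\{i\mid \bar u_i>0\}.$$

For $\lambda=(\alpha,\beta,\gamma)\in\mathbb R^{k+p+m}$, with all derivatives taken at this point, let

$$A\lambda:=\begin{bmatrix}\nabla G^\top\alpha+\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma\\ \nabla_yg^\top\beta+\nabla_y\mathcal L^\top\gamma\end{bmatrix}.$$

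Let $C$ be the set of all $\lambda$ satisfying

$$\alpha\ge0,\qquad \alpha^\top G(\bar x)=0, \tag{1.5}$$

$$\nabla_yg_\nu\,\gamma=0,\qquad \beta_\eta=0, \tag{1.6}$$

$$\forall i\in\mu:\quad(\beta_i>0\ \wedge\ \nabla_yg_i\,\gamma>0)\ \vee\ \beta_i(\nabla_yg_i\,\gamma)=0. \tag{1.7}$$

Condition (1.7) says that $(\beta_i,\nabla_yg_i\,\gamma)$ lies in the nonnegative quadrant or on a coordinate axis. Hence $C$ is a closed cone.

**Definition 1.1.** The point $(\bar x,\bar y,\bar u)$ is *M-stationary*, with multiplier $\lambda$, if $\lambda\in C$ and $\nabla F(\bar x,\bar y)+A\lambda=0$. The *basic CQ* holds at this point if

$$[\lambda\in C,\ A\lambda=0]\Longrightarrow\lambda=0. \tag{1.8}$$

The main theorem of [1], Theorem 4.2 there, states that a local solution of (1.3) satisfying the basic CQ is M-stationary. Condition (1.8) is the CQ derived in its proof; see [1, (4.9)–(4.12)]. In the displays [1, (4.3), (4.13)], the sets $\eta$ and $\nu$ are transposed. Example 4.5 shows that this must be read as a misprint.

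The proof in [1] combines a coderivative estimate, the coderivative criterion for the Aubin property, exact penalization, and the formula for the limiting normal cone to the complementarity set. Earlier results of this kind [3–5] also rest on generalized differentiation.

The simplest earlier proof that we know is due to Kanzow and Schwartz [6, Theorem 3.1], who follow [7,8] and also obtain additional sequential conditions. They introduce slack variables and minimize a quadratic penalty function over the intersection of a ball with the complementarity set. They then show that the minimizers converge, express their optimality through the Fréchet normal cone to that set, normalize the multipliers, and pass to the limit.

Harder [9] has given another elementary proof of M-stationarity, under a Guignard-type CQ that we do not treat. He applies Farkas' lemma on every branch and combines the resulting multipliers by a max–min argument. To deduce the present theorem from his, one must still prove that (1.8) implies that CQ.

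Our argument is variational, like that of [6], but removes several of its steps. The auxiliary problem has no constraints, so there is no normal cone to compute. Convergence of its minimizers is read off from one inequality, and differentiation produces multipliers that already have unit length. Complementarity requires only the observation that a real number is positive, negative or zero.

The two devices behind this are classical. The first is Minty's parametrization [10], which underlies Robinson's normal map [11]. The second is to shift the objective by $\varepsilon$ and treat it as one more residual, as Clarke did in [12]. We use it in the form of Mordukhovich's metric approximations; see [13] and the proof of [14, Theorem 2.8]. Our contribution is the short proof that results from combining them.

Section 2 introduces the change of variables, and Section 3 contains the minimization argument. Sections 4 and 5 treat the classical and primal reformulations. **The complete proof of the main theorem consists of Lemma 2.1, Proposition 3.1 and the four lines proving Theorem 4.1.** The rest of the paper deals with the other M-type results of [1]. Its S-type results are not considered.

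All norms are Euclidean. For a vector $a$, we put $a^+:=\max\{a,0\}$ and $a^-:=\min\{a,0\}$ componentwise, so that $a=a^++a^-$. The $i$th row of the Jacobian $\nabla_yg$ is denoted by $\nabla_yg_i$.

## 2. Basic definitions and background material

For $z=(x,y,w)\in\mathbb R^{n+m+p}$, define the *residual*

$$R(z):=\big(G(x)^+,\ \ g(x,y)-w^-,\ \ \mathcal L(x,y,w^+)\big).$$

With a feasible point $(\bar x,\bar y,\bar u)$ of (1.3) we associate $\bar w:=\bar u+g(\bar x,\bar y)$ and $\bar z:=(\bar x,\bar y,\bar w)$.

**Lemma 2.1.** *If $R(z)=0$, then $(x,y,w^+)$ is feasible for (1.3). Moreover, $\bar w^+=\bar u$ and $R(\bar z)=0$, and $\bar w_i$ is positive on $\nu$, zero on $\mu$ and negative on $\eta$.*

**Proof.** The first claim holds because $w^+\ge0$, $w^-\le0$ and $(w^+)^\top w^-=0$. Complementarity gives $\bar w^+=\bar u$ and $\bar w^-=g(\bar x,\bar y)$, which implies the rest. □

The remainder of this section is not needed for the main theorem.

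A set-valued mapping $\Phi$ is *calm* at a point $(0,\bar\zeta)$ of its graph, with modulus $\kappa>0$, if for all $t$ near $0$ and all $\zeta\in\Phi(t)$ near $\bar\zeta$ there is $\zeta'\in\Phi(0)$ with $\|\zeta-\zeta'\|\le\kappa\|t\|$. Put $\Gamma:=\{(a,b)\in\mathbb R^{2p}\mid a\le0,\ b\ge0,\ a^\top b=0\}$. The following mappings are taken from [1]:

$$\begin{aligned}
\mathcal M_1(t)&:=\{(x,y,u)\mid G(x)+t_1\le0,\ \mathcal L(x,y,u)+t_2=0\},\qquad t=(t_1,t_2),\\
M(\vartheta)&:=\{(x,y,u)\mid (g(x,y),u)+\vartheta\in\Gamma\},\\
P(t,\vartheta)&:=\mathcal M_1(t)\cap M(\vartheta).
\end{aligned}$$

The next lemma is the easy direction of the comparison in [2].

**Lemma 2.2.** *If $(\bar x,\bar y)$ is a local solution of (1.1) and $\bar u\in\Lambda(\bar x,\bar y)$, then $(\bar x,\bar y,\bar u)$ is a local solution of (1.3).*

**Proof.** The KKT conditions are sufficient for the convex lower level problem. Thus every feasible point $(x,y,u)$ of (1.3) has $x\in X$ and $y\in S(x)$. □

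We also recall a classical fact of nonlinear programming [15]: if $(\bar x,\bar y)$ is feasible for (1.1) and (1.4) holds, then $\Lambda(\bar x,\bar y)$ is nonempty and compact.

## 3. An auxiliary optimization problem without constraints

We begin with a Fritz John condition, which requires no CQ.

**Proposition 3.1.** *Let $(\bar x,\bar y,\bar u)$ be a local solution of (1.3). Then there is a unit vector $(\tau,\lambda)\in\mathbb R_+\times C$ such that $\tau\nabla F(\bar x,\bar y)+A\lambda=0$.*

**Proof.** *Step 1: minimization.* We may assume $F(\bar x,\bar y)=0$. For $\varepsilon>0$ let

$$\theta_\varepsilon(z):=\big\|\big((F(x,y)+\varepsilon)^+,\ R(z)\big)\big\|.$$

The continuous coercive function $\theta_\varepsilon(z)+\|z-\bar z\|^2$ has a global minimizer $z_\varepsilon=(x_\varepsilon,y_\varepsilon,w_\varepsilon)$. Comparison with $\bar z$ gives

$$\|z_\varepsilon-\bar z\|^2\le\theta_\varepsilon(\bar z)=\varepsilon .$$

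For small $\varepsilon$ we have $\theta_\varepsilon(z_\varepsilon)>0$. Otherwise, by Lemma 2.1, $(x_\varepsilon,y_\varepsilon,w_\varepsilon^+)$ would be a feasible point near $(\bar x,\bar y,\bar u)$ with $F\le-\varepsilon$. Put

$$c_\varepsilon:=1/\theta_\varepsilon(z_\varepsilon),\qquad \tau_\varepsilon:=c_\varepsilon\big(F(x_\varepsilon,y_\varepsilon)+\varepsilon\big)^+,\qquad \lambda_\varepsilon=(\alpha_\varepsilon,\beta_\varepsilon,\gamma_\varepsilon):=c_\varepsilon R(z_\varepsilon).$$

Then $(\tau_\varepsilon,\lambda_\varepsilon)$ is a unit vector. Since $\frac12(t^+)^2$ has derivative $t^+$, every one-sided partial derivative $\partial$ at $z_\varepsilon$ satisfies

$$\partial\theta_\varepsilon=\tau_\varepsilon\,\partial F+c_\varepsilon\,\partial\big(\tfrac12\|R\|^2\big). \tag{3.1}$$

Let $\varepsilon\downarrow0$ along a sequence on which $(\tau_\varepsilon,\lambda_\varepsilon)$ converges, say to $(\tau,\lambda)$ with $\lambda=(\alpha,\beta,\gamma)$, and on which each component of $w_\varepsilon$ has a fixed sign ($+$, $-$ or $0$). The gradient of $\|z-\bar z\|^2$ at $z_\varepsilon$ tends to zero, so it disappears from the limits below.

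*Step 2: variation of $(x,y)$.* The minimized function is differentiable in $(x,y)$ at $z_\varepsilon$, and its gradient in these variables vanishes. By (3.1),

$$\tau_\varepsilon\nabla F+(\nabla G^\top\alpha_\varepsilon,0)+\nabla g^\top\beta_\varepsilon+\nabla_{x,y}\mathcal L^\top\gamma_\varepsilon\to0,$$

with derivatives taken at $(x_\varepsilon,y_\varepsilon,w_\varepsilon^+)$. Hence $\tau\nabla F(\bar x,\bar y)+A\lambda=0$. The vector $\alpha_\varepsilon=c_\varepsilon G(x_\varepsilon)^+$ is nonnegative, and its $i$th entry is eventually zero if $G_i(\bar x)<0$. This gives (1.5).

*Step 3: variation of $w_i$.* On the half-line $w_i\ge0$, this variable enters $R$ only through $\mathcal L$, and the slope (3.1) equals $\nabla_yg_i(x_\varepsilon,y_\varepsilon)\gamma_\varepsilon$. On the half-line $w_i\le0$, it enters only through $g_i-w_i^-$, and the slope equals $-\beta_{\varepsilon,i}$. At a minimizer the right derivative is nonnegative and the left derivative is nonpositive. In the limit, therefore,

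$$\begin{aligned}
w_{\varepsilon,i}>0\quad&\Longrightarrow\quad \nabla_yg_i(\bar x,\bar y)\gamma=0,\\
w_{\varepsilon,i}<0\quad&\Longrightarrow\quad \beta_i=0,\\
w_{\varepsilon,i}=0\quad&\Longrightarrow\quad \nabla_yg_i(\bar x,\bar y)\gamma\ge0\ \text{ and }\ \beta_i\ge0.
\end{aligned}$$

Each case gives (1.7). Since $w_\varepsilon\to\bar w$, the first case occurs for $i\in\nu$ and the second for $i\in\eta$, which gives (1.6). Thus $\lambda\in C$. □

For the results under calmness, we repeat the computation with a standard smoothing of the exact penalty function.

**Proposition 3.2.** *Let $(\bar x,\bar y,\bar u)$ be feasible for (1.3), let $r>0$, and assume that*

$$F(x,y)+r\|R(z)\|\ge F(\bar x,\bar y)\quad\text{for all $z$ near $\bar z$.} \tag{3.2}$$

*Then $(\bar x,\bar y,\bar u)$ is M-stationary with a multiplier satisfying $\|\lambda\|\le r$.*

**Proof.** Assume $F(\bar x,\bar y)=0$, and let (3.2) hold on a closed ball $B$ centered at $\bar z$. This time put

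$$\theta_\varepsilon(z):=F(x,y)+r\sqrt{\|R(z)\|^2+\varepsilon^2},$$

and let $z_\varepsilon$ minimize $\theta_\varepsilon(z)+\|z-\bar z\|^2$ on $B$. As $\theta_\varepsilon\ge0$ on $B$, we have $\|z_\varepsilon-\bar z\|^2\le\theta_\varepsilon(\bar z)=r\varepsilon$. So $z_\varepsilon$ is an interior minimizer for small $\varepsilon$.

Formula (3.1) holds with $\tau_\varepsilon=1$ and $c_\varepsilon=r(\|R(z_\varepsilon)\|^2+\varepsilon^2)^{-1/2}$, and $\lambda_\varepsilon:=c_\varepsilon R(z_\varepsilon)$ has norm at most $r$. Choose a sequence as at the end of Step 1. Steps 2 and 3 then apply word for word. □

From now on, $L_F>0$ is a Lipschitz constant of $F$ near $(\bar x,\bar y)$. The usual exact penalization argument [16, Proposition 2.4.3] takes the following form.

**Corollary 3.3.** *Let $(\bar x,\bar y,\bar u)$ be a local solution of (1.3), and let $\kappa>0$. Assume that for each $z$ near $\bar z$ there is a feasible point $(x',y',u')$ of (1.3) within distance $\kappa\|R(z)\|$ of $(x,y,w^+)$. Then $(\bar x,\bar y,\bar u)$ is M-stationary with $\|\lambda\|\le\kappa L_F$.*

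**Proof.** As $z\to\bar z$, the point $(x',y',u')$ tends to $(\bar x,\bar y,\bar u)$. Hence, for $z$ near $\bar z$,

$$F(x,y)+\kappa L_F\|R(z)\|\ge F(x',y')\ge F(\bar x,\bar y),$$

and Proposition 3.2 applies. □

## 4. The classical KKT reformulation

### 4.1. M-type optimality conditions

We can now prove [1, Theorem 4.2]. Let

$$\sigma:=\inf\{\|A\lambda\|\mid\lambda\in C,\ \|\lambda\|=1\},$$

with $\sigma=\infty$ if $C=\{0\}$.

**Theorem 4.1.** *Let $(\bar x,\bar y,\bar u)$ be a local solution of (1.3) at which the basic CQ (1.8) holds. Then $\sigma>0$, and $(\bar x,\bar y,\bar u)$ is M-stationary with a multiplier satisfying*

$$\|(\alpha,\beta,\gamma)\|\le\|\nabla F(\bar x,\bar y)\|/\sigma .$$

**Proof.** Take $(\tau,\lambda)$ from Proposition 3.1. If $\tau=0$, then $\lambda$ is a unit vector contradicting (1.8). So $\tau>0$, and $\lambda/\tau$ is a multiplier. Since $C$ is closed, compactness and (1.8) give $\sigma>0$. The bound follows from $A(\lambda/\tau)=-\nabla F(\bar x,\bar y)$. □

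**Remark 4.2.** The theorems of [1] assert a multiplier bound "for some $r>0$", which by itself does not restrict a single multiplier. The proof of [1, Theorem 4.2] supplies the value $r=L_VL_F$, where $L_V$ is a local Aubin modulus of

$$\Psi(t):=\{(x,y,u,v)\mid(-v,u)\in\Gamma,\ (G,\ g+v,\ \mathcal L)+t\in\mathbb R^k_-\times\{0\}\}.$$

This value is recovered as well. Indeed, $(x,y,w^+,-w^-)\in\Psi(-R(z))$, so Corollary 3.3 applies with $\kappa=L_V$.

The minimizers in Proposition 3.1 also give [1, Theorem 4.3], which has weaker hypotheses.

**Theorem 4.3.** *Let $\bar\zeta=(\bar x,\bar y,\bar u)$ be a local solution of (1.3). Assume that*

1. *$\mathcal M_1$ is calm at $(0,\bar\zeta)$;*
2. *every $\lambda\in C$ with $A\lambda=0$ satisfies $\beta=0$ and $\nabla_yg(\bar x,\bar y)\gamma=0$.*

*Then $\bar\zeta$ is M-stationary.*

**Proof.** We keep the notation of the proof of Proposition 3.1. It suffices to exclude $\tau=0$, so suppose that $\tau=0$. With $H(x,y,u):=(G(x),\mathcal L(x,y,u))$, assumption 2 gives

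$$\|(\alpha,\gamma)\|=1,\qquad \nabla H(\bar\zeta)^\top(\alpha,\gamma)=\big(A\lambda,\ \nabla_yg(\bar x,\bar y)\gamma\big)=0 .$$

Put $\zeta_\varepsilon:=(x_\varepsilon,y_\varepsilon,w_\varepsilon^+)$ and $e_\varepsilon:=(G(x_\varepsilon)^+,\mathcal L(\zeta_\varepsilon))=(\alpha_\varepsilon,\gamma_\varepsilon)/c_\varepsilon$. Then $e_\varepsilon\to0$, eventually $e_\varepsilon\ne0$, and $e_\varepsilon/\|e_\varepsilon\|\to(\alpha,\gamma)$.

Since $\zeta_\varepsilon\in\mathcal M_1(-e_\varepsilon)$, calmness provides $\zeta'_\varepsilon\in\mathcal M_1(0)$ with $\|\zeta_\varepsilon-\zeta'_\varepsilon\|\le\kappa\|e_\varepsilon\|$. We have $e_\varepsilon^\top H(\zeta_\varepsilon)=\|e_\varepsilon\|^2$ and $e_\varepsilon^\top H(\zeta'_\varepsilon)\le0$. By the mean value theorem, some $\xi_\varepsilon$ between $\zeta_\varepsilon$ and $\zeta_\varepsilon'$ satisfies

$$\|e_\varepsilon\|^2\le e_\varepsilon^\top\nabla H(\xi_\varepsilon)(\zeta_\varepsilon-\zeta'_\varepsilon)\le\kappa\|e_\varepsilon\|\,\|\nabla H(\xi_\varepsilon)^\top e_\varepsilon\|.$$

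Dividing by $\|e_\varepsilon\|^2$ and passing to the limit gives $1\le\kappa\|\nabla H(\bar\zeta)^\top(\alpha,\gamma)\|=0$, a contradiction. □

We return to the bilevel program. The next result is [1, Corollary 4.5], with the multiplier allowed to depend on $\bar u$. Example 4.6 shows that this dependence is necessary. The result also contains [1, Corollary 5.3].

**Corollary 4.4.** *Let $(\bar x,\bar y)$ be a local solution of (1.1) satisfying (1.4), and let (1.8) hold at $(\bar x,\bar y,\bar u)$ for all $\bar u\in\Lambda(\bar x,\bar y)$. Then there is $r>0$ such that, for every $\bar u$ in the nonempty set $\Lambda(\bar x,\bar y)$, the point $(\bar x,\bar y,\bar u)$ is M-stationary with a multiplier of norm at most $r$.*

**Proof.** We indicate the dependence on $\bar u$ in the notation. By Lemma 2.2 and Theorem 4.1, it suffices to show that $\inf_{\bar u}\sigma(\bar u)>0$. If this fails, compactness gives $u^j\to\bar u$ in $\Lambda(\bar x,\bar y)$ and unit vectors $\lambda^j\in C(u^j)$ with $\lambda^j\to\lambda$ and $A(u^j)\lambda^j\to0$.

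The set $\eta$ does not depend on $j$. For large $j$ we have $\nu(\bar u)\subseteq\nu(u^j)$ and $\mu(\bar u)\subseteq\mu(u^j)\cup\nu(u^j)$, and hence $C(u^j)\subseteq C(\bar u)$. Thus $\lambda$ is a unit vector in $C(\bar u)$ with $A(\bar u)\lambda=0$, contrary to (1.8). □

### 4.2. Two corrections to the printed statements

**Example 4.5.** The CQ displayed in [1, (4.3)] has $\beta_\nu=0$, $\nabla_yg_\eta\gamma=0$ in place of (1.6). Take $n=m=k=p=1$ and

$$F=y,\qquad G=x-1,\qquad f=y^4,\qquad g=y-1.$$

The feasible set of (1.3) is $\{(x,0,0)\mid x\le1\}$, so the origin is a solution. There $\eta=\{1\}$ and $A\lambda=(\alpha,\beta)$.

The displayed CQ holds, since $A\lambda=0$ gives $\alpha=\beta=0$ and $\nabla_yg_\eta\gamma=0$ gives $\gamma=0$. But M-stationarity would require both $1+\beta=0$ and $\beta=0$. The theorem is therefore false with the transposed index sets.

**Example 4.6.** Read literally, [1, Definition 1.3] asks for one multiplier that serves all $\bar u\in\Lambda(\bar x,\bar y)$. Take $x,y\in\mathbb R^2$ and

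$$F=y_1,\qquad G=-x_1,\qquad f=\tfrac12(y_1-x_1)^2-y_2,\qquad g=\big(\tfrac12y_1^2+y_2-x_2,\ y_2\big).$$

The lower level problem is convex, (1.4) holds at every feasible point, and

$$\mathcal L=\big((1+u_1)y_1-x_1,\ u_1+u_2-1\big).$$

Every feasible point of (1.1) thus has $y_1=x_1/(1+u_1)\ge0$ for some $u_1\ge0$. Hence the origin is a solution, with $\Lambda(0,0)=\{u\ge0\mid u_1+u_2=1\}$. For $\bar u$ in this set,

$$A\lambda=\big(-\alpha-\gamma_1,\ -\beta_1,\ (1+\bar u_1)\gamma_1,\ \beta_1+\beta_2\big).$$

Since $\nu\neq\emptyset$, every $\lambda\in C$ has $\gamma_2=0$. So (1.8) holds for all $\bar u$, and the hypotheses of Corollary 4.4 are met. However, M-stationarity forces $\gamma_1=-1/(1+\bar u_1)$, so no common multiplier exists.

## 5. The primal KKT reformulation

In [1], problem (1.2) is treated through the coderivative of the mapping $Q(x,y):=N_{K(x)}(y)$, with $Q(x,y):=\emptyset$ for $y\notin K(x)$. The results of Section 3 make this calculation unnecessary. We first reprove a calmness result of the type introduced in [3].

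**Theorem 5.1.** *Let $(\bar x,\bar y)$ be a local solution of (1.2), and let $\bar u\in\Lambda(\bar x,\bar y)$. If $P$ is calm at $(0,0,\bar x,\bar y,\bar u)$ with modulus $\kappa$, then $(\bar x,\bar y,\bar u)$ is M-stationary with $\|\lambda\|\le\kappa L_F$.*

**Proof.** Given $z$, put $t:=-(G(x)^+,\mathcal L(x,y,w^+))$ and $\vartheta:=(w^--g(x,y),0)$. Since $(w^-,w^+)\in\Gamma$, we have $(x,y,w^+)\in P(t,\vartheta)$. Moreover, $\|(t,\vartheta)\|=\|R(z)\|$, and $P(0,0)$ is the feasible set of (1.3). The claim follows from Lemma 2.2 and Corollary 3.3. □

Next, let $\rho(x,y)$ be the distance from $(x,y,-\nabla_yf(x,y))$ to $\operatorname{gph}Q$. Here $Q$ is defined for all $x\in\mathbb R^n$. If $K(x)$ is nonconvex for some $x\notin X$, we read $N$ as the Fréchet normal cone. The function $\rho$ is locally Lipschitz.

The *$\rho$-partial calmness* of [1] amounts to the existence of $s>0$ such that

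$$F(x,y)+s\rho(x,y)\ge F(\bar x,\bar y)\quad\text{for all }(x,y)\in X\times\mathbb R^m\text{ near }(\bar x,\bar y). \tag{5.1}$$

To obtain this form, take $t=-\rho(x,y)$ in [1, Definition 3.6].

**Theorem 5.2.** *Let $(\bar x,\bar y)$ be a local solution of (1.2), and let $\bar u\in\Lambda(\bar x,\bar y)$. Assume that*

1. *no $\alpha\neq0$ satisfies (1.5) and $\nabla G(\bar x)^\top\alpha=0$;*
2. *$M$ is calm at $(0,\bar x,\bar y,\bar u)$;*
3. *condition (5.1) holds.*

*Then $(\bar x,\bar y,\bar u)$ is M-stationary.*

**Proof.** We verify (3.2). Let $z$ be near $\bar z$ and put $\delta:=\|R(z)\|$. The constants in $O(\delta)$ below do not depend on $z$.

Since $(x,y,w^+)\in M(w^--g(x,y),0)$, assumption 2 gives a point $(x',y',u')\in M(0)$ at distance $O(\delta)$ from $(x,y,w^+)$. The point $y'$ maximizes $u'^\top g(x',\cdot)$ on $K(x')$, so

$$q:=\nabla_yg(x',y')^\top u'\in Q(x',y').$$

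Also $\nabla_yf(x,y)+q=\mathcal L(x,y,w^+)+O(\delta)=O(\delta)$. Comparison with $(x',y',q)\in\operatorname{gph}Q$ shows that $\rho(x,y)=O(\delta)$.

By assumption 1, the convex hull of the active gradients $\nabla G_i(\bar x)$ does not contain $0$. Hence there is a vector $d$ with $\nabla G_i(\bar x)d\le-2$ for all active $i$. For these indices, the mean value theorem gives $G_i(x+\delta d)\le G_i(x)-\delta\le0$. The inactive constraints hold by continuity, so $x+\delta d\in X$. By (5.1) and Lipschitz continuity,

$$F(\bar x,\bar y)\le F(x+\delta d,y)+s\rho(x+\delta d,y)\le F(x,y)+O(\delta).$$

This is (3.2) for some $r>0$, and Proposition 3.2 completes the proof. □

**Remark 5.3.** Theorems 5.2 and 5.4 of [1] assume (1.4), impose calmness at every $\bar u\in\Lambda(\bar x,\bar y)$, and conclude M-stationarity for some $\bar u$. Since (1.4) makes $\Lambda(\bar x,\bar y)$ nonempty, they follow from Theorems 5.1 and 5.2 above, respectively. Under their hypotheses, M-stationarity in fact holds for every $\bar u\in\Lambda(\bar x,\bar y)$. In the first of them, the calmness of $M$ is not needed.
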